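# Steiner Trees Have a Larger Hypergraphic Integrality Gap in General Graphs than in Quasi-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypergraphic relaxation is the strongest of the classical linear programs for the Steiner tree problem in graphs. The best known lower bound on its integrality gap is $8/7$, and it comes from a uniformly quasi-bipartite instance due to Skutella. It has therefore remained possible that quasi-bipartite graphs are the worst case for this relaxation. We prove that they are not. We construct unit-length graphs whose gaps tend to $36/31>1.161$, although their non-terminals induce only paths with at most three vertices. To complete the separation, we show that the gap of every quasi-bipartite instance is at most $1.158$, where the previous bound was $73/60$. For every fixed $\varepsilon>0$ the proof gives a deterministic polynomial time algorithm with performance ratio $1.158+\varepsilon$ in quasi-bipartite graphs.

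**Keywords:** Approximation algorithms, integrality gap, hypergraphic relaxation, quasi-bipartite graphs, Steiner tree problem in graphs.

## 1 Introduction

An instance of the Steiner tree problem consists of a connected graph $G=(V,E)$ with positive edge lengths and a set $R\subseteq V$ of *terminals*. One seeks a shortest connected subgraph containing $R$. The instance is *quasi-bipartite* if no two non-terminals are adjacent. It is *uniformly* quasi-bipartite if, in addition, the edges at each non-terminal have a common length.

Approximation within $96/95$ is NP-hard [4]. Byrka, Grandoni, Rothvoß and Sanità [1] achieved the performance ratio $\ln 4+\varepsilon$, and Li, Zeng, Zhang and Zhang [12] recently reached $1.288$. Gröpl, Hougardy, Nierhoff and Prömel [9] observed that the hardness reductions known at the time all led to uniformly quasi-bipartite graphs, and they asked whether these are easier to approximate than general graphs. They proved that a greedy algorithm has ratio exactly $73/60$ on this class. The same guarantee was later obtained for all quasi-bipartite graphs [1, 8].

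We answer the counterpart of their question for linear programming. The *hypergraphic relaxation* [3, 13, 15] has one variable for each full component. The *gap* of an instance is the length of a shortest Steiner tree divided by the value of the relaxation. The *integrality gap* of a class of instances is the supremum of their gaps. Goemans, Olver, Rothvoß and Zenklusen [8] bounded it by $\ln 4$ in general and by $73/60$ for quasi-bipartite graphs. For both classes, the best lower bound we are aware of is the value $8/7$ of Skutella's graph [11], which is quasi-bipartite and has unit lengths.

We show that

$$\text{integrality gap in quasi-bipartite graphs}\;\leqslant\;1.158\;<\;\frac{36}{31}\;\leqslant\;\text{integrality gap in general graphs}.$$

In fact, one explicit graph with 44 terminals has a larger gap than every quasi-bipartite instance. Thus no algorithm whose guarantee is measured against this relaxation can do as well in general graphs as is possible in quasi-bipartite ones. On quasi-bipartite instances the bidirected cut relaxation has the same value as the hypergraphic one [3], so the upper bound applies to it too.

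For the lower bound we chain copies of Skutella's graph. Two terminals of neighbouring copies are replaced by a small cut between non-terminals, which imposes the covering constraints of both at the price of one edge. The closest earlier construction is a recursion on Skutella's graph in [1]. It gives the same number $36/31$ for the bidirected cut relaxation, a bound that Vicari [14] raised to $6/5$. However, that relaxation is strictly weaker in general graphs [5, 13], so those bounds do not carry over to the hypergraphic relaxation.

The upper bound uses the potential function framework and the removal matroids of [8], together with the sparsity of basic solutions proved in [3]. Using sparsity to beat a greedy bound is an idea from hypergraph matching, due to Füredi [6] and developed in [2, 7]. The obstacle is that sparsity counts components and ignores their lengths. We overcome it by applying the exchange argument to the logarithms of prices and by weighting the possible steps with inverse prices.

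## 2 Algorithm `Round-Stars`

A *full component* is a tree in $G$ with at least one edge whose leaves are terminals and whose inner vertices are non-terminals. For a full component $T$, let $|T|$ be its length, let $R(T)$ be its set of terminals, and let $j(T):=\#R(T)-1$. We write $z^+:=\max\{z,0\}$. For a list $\mathcal K$ of components, $\mathcal P(\mathcal K)$ is the polytope of all $x\in\mathbb R_{\geqslant0}^{\mathcal K}$ with

$$\sum_{T\in\mathcal K}x_T\,\big(\#(R(T)\cap S)-1\big)^+\;\leqslant\;\#S-1\qquad(\emptyset\ne S\subseteq R),\tag{1}$$

where equality is required for $S=R$. Taking $S=R(T)$ shows that $x_T\leqslant1$. Let $LP(\mathcal K)$ be the minimum of $\sum_T x_T|T|$ over $\mathcal P(\mathcal K)$. The hypergraphic relaxation is the case where $\mathcal K$ contains all full components of $G$. Its value is denoted by $LP(G)$.

Suppose a component is replaced by several components of the same $x$-value which all contain one of its terminals and partition its other terminals among them. We call this *splitting*. It does not increase the left side of (1), and it leaves that side unchanged for $S=R$. Hence splitting preserves feasibility.

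**Stars and their potential.** From now until the end of Section 3, $G$ is quasi-bipartite. A component with $j=j(T)\geqslant2$ is then a *star*. We number its terminals $t_0,\dots,t_j$ so that the lengths of their edges satisfy $c_0\leqslant c_1\leqslant\dots\leqslant c_j$. The terminal $t_0$ is the *base*, and the edges to $t_1,\dots,t_j$ are the *legs*.

A component with $j(T)=1$ is called *short*. We take either of its terminals as the base $t_0$ and regard the whole component as one leg leading to the other terminal $t_1$. Accordingly we set $c_0:=0$ and $c_1:=|T|$.

Let $\beta:=0.158$ and

$$\delta_1:=1,\quad\delta_2:=0.364,\quad\delta_3:=0.239,\quad\delta_4:=0.187,\quad\delta_j:=\beta\ \ (j\geqslant5).$$

The sums $\varphi_j:=\delta_1+\dots+\delta_j$ take the place of the harmonic numbers in [8, 9]. For a star with $j$ legs put

$$\Gamma:=\varphi_jc_0+\beta\sum_{l=1}^j(c_l-c_0),\qquad\gamma_l:=\delta_jc_0+\beta(c_l-c_0)\quad(0\leqslant l\leqslant j).$$

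For a short component put $\Gamma:=\gamma_1:=0$. In both cases the *potential* of $T$ and the *prices* are

$$\Phi(T):=c_1+\dots+c_j+\Gamma,\qquad q_l:=c_l+\gamma_l .$$

Let $\Phi(x):=\sum_Tx_T\Phi(T)$, and let $\Phi^*(\mathcal K)$ be its minimum over $\mathcal P(\mathcal K)$. This is understood as $\infty$ if the polytope is empty, and as $0$ if there is only one terminal. We need two properties of the potential.

**(P1)** We have $\Phi(T)\leqslant(1+\beta)|T|$. This holds because $\varphi_j\leqslant1+\beta(j+1)$ for all $j$.

**(P2)** Deleting a set of legs from $T$ lowers its potential by at least the sum of their prices. Here a component without legs is discarded and has potential $0$.

Property (P2) is clear for short components. If a star retains $j'$ legs, it follows from $\varphi_j-\varphi_{j'}\geqslant(j-j')\delta_j$, with $\varphi_0=0$. In the case $j'=1$ the remainder is short, and its potential is no larger than the value given by the formula for stars.

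**Steps.** A *step* is a pair $(T,i)$ with $T\in\mathcal K$, where $0\leqslant i\leqslant j(T)$ if $T$ is a star and $i=1$ if $T$ is short. The step buys the part $T_i$ of $T$ consisting of the edges to $Q_i:=\{t_0,\dots,t_i\}$. For short $T$ this is all of $T$. Thus $|T_i|=c_0+\dots+c_i$. The terminals in $Q_i$ are then identified, and $\mathcal K$ is replaced by the list $\mathcal K_{T,i}$ with the following members.

- For every $l$ with $i<l\leqslant j(T)$, it contains the $l$-th leg of $T$, as a short component of length $c_l$ between the merged terminal and $t_l$.
- If $i=0$, it contains all components of $\mathcal K$ other than $T$.
- If $i\geqslant1$, it contains every component that arises from some $T'\neq T$ by deleting legs (possibly none), keeps at least one leg, and has at most one terminal in $Q_i$.

Different members of a list may have the same terminals. The algorithm is given in Figure 1.

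```
Input  terminals R and a list K of components with P(K) non-empty
While #R > 1:
      Compute a vertex x of P(K) that minimizes Φ
      Delete from K every T with x_T = 0
      Select a step (T,i) that minimizes |T_i| + Φ*(K_{T,i})
      Buy T_i, identify the terminals in Q_i, and set K ← K_{T,i}
Output the edges bought
```

Figure 1: Algorithm `Round-Stars`.

At all times, a current terminal stands for a set of original terminals that are connected by bought edges. Each edge of a listed star runs from its centre to such a set. Each short component, together with the bought edges, connects its two sets. Therefore the output is a connected subgraph containing all terminals.

## 3 Performance Analysis

We show that some step always lowers $\Phi^*$ by at least the length that it buys. The decrease has two sources. Identifying terminals makes legs of other components superfluous, as in [8, 9]. Moreover, the selected star loses its whole surcharge $\Gamma$. This second saving is proportional to $x_T$, and at a vertex of the polytope the values $x_T$ are large on average.

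**Theorem 3.1**
*In a quasi-bipartite graph,* `Round-Stars` *stops after at most $(\#R)^2$ steps and outputs a solution of length at most $1.158\cdot LP(\mathcal K)$. In particular, every quasi-bipartite instance has gap at most $1.158$.*

The proof needs four lemmas. The first is due to Chakrabarty, Könemann and Pritchard [3], and the second is a version of an inequality in [8]. We include short proofs of both.

**Lemma 3.2**
*A vertex $x$ of $\mathcal P(\mathcal K)$ has at most $\#R-1$ positive coordinates.*

*Proof.* Let $a_S$ be the row of (1) for $S$, restricted to the support of $x$. Suppose that $S$ and $S'$ are tight and intersect. The function $X\mapsto(\#X-1)^+$ is supermodular, so $a_S+a_{S'}\leqslant a_{S\cap S'}+a_{S\cup S'}$. Multiplying by $x$ shows that $S\cap S'$ and $S\cup S'$ are tight and that equality holds in every coordinate.

Say that two sets *cross* if they intersect and neither contains the other. Take a maximal laminar family $\mathcal L$ of tight sets. Suppose some tight set has its row outside the span of the rows of $\mathcal L$, and choose such a set $S$ that crosses the fewest members of $\mathcal L$. By maximality it crosses some $S'\in\mathcal L$. Since $\mathcal L$ is laminar, both $S\cap S'$ and $S\cup S'$ cross fewer members than $S$ does. Their rows therefore lie in the span, and then so does $a_S$, a contradiction.

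At a vertex, the rank of the tight rows equals the size of the support. Singletons have zero rows, and $\mathcal L$ has at most $\#R-1$ other members. □

For a partition $\pi$ and a set $S$, let $\pi(S)$ be the number of classes that meet $S$.

**Lemma 3.3**
*Let $(S_T)$ be a finite family of non-empty subsets of a finite set $U$, with weights $x_T\geqslant0$. Suppose that $\sum_Tx_T(\pi(S_T)-1)\geqslant\#\pi-1$ for every partition $\pi$ of $U$. Let $h\geqslant0$ be a function on the non-empty subsets of $U$ that vanishes on singletons and is submodular on intersecting pairs. Then $\sum_Tx_Th(S_T)\geqslant h(U)$.*

*Proof.* We use induction on $\#U$, the case $\#U=1$ being trivial. Let $\eta$ be the minimum of $h(S)/(\#S-1)$ over all $S$ with $\#S\geqslant2$, and let $Z$ attain it. The function $h'(S):=h(S)-\eta(\#S-1)$ satisfies the same assumptions as $h$, and $h'(Z)=0$. If $S$ meets $Z$, then

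$$h'(S\cup Z)\leqslant h'(S)+h'(Z)-h'(S\cap Z)\leqslant h'(S).$$

Shrink $Z$ to a point, and evaluate $h'$ on a subset of the new ground set by taking its preimage. The images of the sets $S_T$ still satisfy the partition inequalities. Induction and the last display give $\sum_Tx_Th'(S_T)\geqslant h'(U)$. Now add $\eta$ times the inequality for the partition of $U$ into singletons. □

The next lemma is the exchange argument.

**Lemma 3.4**
*Let $x\in\mathcal P(\mathcal K)$ be rational with all coordinates positive. There are numbers $u_l(T)>0$, for $T\in\mathcal K$ and $1\leqslant l\leqslant j(T)$, such that*

$$\sum_Tx_T\sum_{l=1}^{j(T)}\Big(\frac{u_l(T)}{q_l(T)}-1\Big)\geqslant0\tag{2}$$

*and such that every step $(T,i)$ satisfies*

$$\Phi(x)-\Phi^*(\mathcal K_{T,i})\;\geqslant\;\sum_{l=1}^iu_l(T)+x_T\Big(\Gamma(T)-\sum_{l=1}^i\gamma_l(T)\Big).\tag{3}$$

*Proof.* Let $N$ be a common denominator of $x$. Form a multiset $\mathcal X$ with $Nx_T$ copies of each $T$, and let $L$ be the set of all legs of all copies. For $F\subseteq L$ and $K\in\mathcal X$, let $K-F$ be the set consisting of the base of $K$ and the terminals of its legs outside $F$. For $\emptyset\ne S\subseteq R$ define

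$$h_F(S):=N(\#S-1)-\sum_{K\in\mathcal X}\big(\#((K-F)\cap S)-1\big)^+ .$$

By (1), $h_F$ is non-negative, it vanishes on singletons, and $h_F(R)=\#F$. Adding a terminal to $S$ raises $h_F(S)$ by at most $N$. Adding a leg to $F$ raises $h_F(S)$ by $0$ or $1$, and by $0$ if the terminal of that leg is not in $S$.

For intersecting sets $S,S'$ and arbitrary $F,F'\subseteq L$ we have

$$h_F(S)+h_{F'}(S')\geqslant h_{F\cup F'}(S\cap S')+h_{F\cap F'}(S\cup S').\tag{4}$$

To see this, fix $K$ and put $X:=(K-F)\cap S$ and $X':=(K-F')\cap S'$. The two corresponding sets on the right side are $X\cap X'$ and a superset of $X\cup X'$. So (4) follows because $(\#X-1)^+$ is supermodular and monotone.

*The matroids.* As in [8], for $\emptyset\neq Q\subseteq R$ let

$$\rho_Q(F):=\min\{h_F(S)\mid Q\subseteq S\subseteq R\}.$$

This function vanishes at $\emptyset$, has increments $0$ or $1$, and is submodular by (4). It is therefore the rank function of a matroid $M_Q$ on $L$. The rank of $M_Q$ is $\rho_Q(L)=N(\#Q-1)$.

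Let $B$ be a basis of $M_Q$. Since $h_B(Q)\geqslant N(\#Q-1)$, every set $K-B$ has at most one terminal in $Q$. Delete the legs in $B$, identify the terminals in $Q$, and give each remaining copy the value $1/N$. We claim that the result satisfies (1) on the new terminal set. For a set avoiding the merged terminal, the constraint says $h_B(S)\geqslant0$. For a set containing it, with preimage $S\supseteq Q$, the constraint says $h_B(S)\geqslant N(\#Q-1)$. Both hold, and there is equality for $S=R$ because $h_B(R)=\#B$.

*Averaging.* Let $\pi$ be a partition of $R$. Subtracting the inequalities (1) for its classes from the equation for $R$ gives $\sum_Tx_T(\pi(R(T))-1)\geqslant\#\pi-1$. This remains true when the sets $R(T)$ are enlarged. Given $F$, choose $S_T\supseteq R(T)$ to attain the minimum in $\rho_{R(T)}(F)$. By (4) with $F'=F$, Lemma 3.3 applies to $h_F$ and yields

$$\sum_Tx_T\,\rho_{R(T)}(F)\geqslant\#F.\tag{5}$$

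For $F=L$, both sides equal $N\sum_Tx_Tj(T)$.

Order $L$ by non-increasing price $q(e)$, and let $B(T)$ be the greedy basis of $M_{R(T)}$ for this order. Every initial segment $F$ satisfies $\#(B(T)\cap F)=\rho_{R(T)}(F)$. The function $\ln q$ on $L$ is a constant plus a non-negative combination of indicator functions of initial segments. Hence (5), with its equality case, implies

$$\sum_Tx_T\sum_{e\in B(T)}\ln q(e)\;\geqslant\;\sum_{e\in L}\ln q(e)\;=\;N\sum_Tx_T\sum_{l=1}^{j(T)}\ln q_l(T).\tag{6}$$

*Nested bases.* Fix $T$ and let $j=j(T)$. Let $E_l\subseteq L$ be the set of copies of the $l$-th leg of $T$, so that $\#E_l=Nx_T\leqslant N$. Starting from $B_j:=B(T)$, we construct bases $B_i$ of $M_{Q_i}$ with $B_{i-1}\subseteq B_i\setminus E_i$.

Suppose $B_i$ is given, and let $S\supseteq Q_{i-1}$. If $t_i\in S$, then

$$h_{B_i\setminus E_i}(S)\geqslant h_{B_i}(S)-N\geqslant N(i-1).$$

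If $t_i\notin S$, then

$$h_{B_i\setminus E_i}(S)=h_{B_i}(S)\geqslant h_{B_i}(S\cup\{t_i\})-N\geqslant N(i-1).$$

So $B_i\setminus E_i$ has full rank in $M_{Q_{i-1}}$, and $B_{i-1}$ exists. Note that $\#B_i=Ni$. In particular $B_0=\emptyset$.

Define $u_l(T)$ as the average price of the $N$ legs in $B_l\setminus B_{l-1}$. Concavity of the logarithm and (6) give $\sum_Tx_T\sum_l\ln\big(u_l(T)/q_l(T)\big)\geqslant0$. Since $z-1\geqslant\ln z$, this proves (2).

*The effect of a step.* For the step $(T,i)$, delete $B_i$ and identify $Q_i$. By (P2), each copy of a component other than $T$ loses at least as much potential as the total price of its deleted legs.

A copy of $T$ loses exactly its first $i$ legs. It must lose these because it retains at most one terminal of $Q_i$, and it keeps the others by the construction of $B_i$. Split what is left of this copy into short components of lengths $c_{i+1},\dots,c_j$. Altogether its potential falls by

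$$c_1+\dots+c_i+\Gamma=\sum_{l=1}^iq_l+\Big(\Gamma-\sum_{l=1}^i\gamma_l\Big).$$

The resulting solution lies in $\mathcal P(\mathcal K_{T,i})$. Summing over all copies and dividing by $N$ gives (3). □

The last lemma concerns a single star. Its statement is unchanged when all lengths of the star are scaled, which is what allows us to use Lemma 3.2.

**Lemma 3.5**
*For a star with $j\geqslant2$ legs and $0\leqslant\xi\leqslant1$, put*

$$\Psi:=\frac{\xi\Gamma-c_0}{q_0}+(1-\xi)\sum_{l=1}^j\frac{\gamma_l}{q_l}.$$

*Then $\xi\Psi\geqslant(j\xi-1)/15$.*

*Proof.* Scale so that $c_0=1$. Write $c_l=1+y_l$ with $y_l\geqslant0$, and let $\delta:=\delta_j\geqslant\beta$. Then $q_0=1+\delta$ and

$$(1+\delta)\frac{\gamma_l}{q_l}=\delta-\frac{(\delta-\beta)y_l}{1+\delta+(1+\beta)y_l}\;\geqslant\;\delta-\frac{(\delta-\beta)\sqrt{y_l}}{2\sqrt{(1+\delta)(1+\beta)}}.$$

In the resulting lower bound for $(1+\delta)\xi\Psi$, the terms that involve $y_l$ are

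$$\beta\xi^2y_l-\frac{(1-\xi)(\delta-\beta)\,\xi\sqrt{y_l}}{2\sqrt{(1+\delta)(1+\beta)}}.$$

Completing the square in $\xi\sqrt{y_l}$ shows that this is at least $-\kappa(1-\xi)^2$, where

$$\kappa:=\frac{(\delta-\beta)^2}{16\beta(1+\beta)(1+\delta)}.$$

With $\mu:=(1+\delta)/15$ we obtain

$$\begin{aligned}(1+\delta)\Big(\xi\Psi-\frac{j\xi-1}{15}\Big)&\geqslant\xi(\xi\varphi_j-1)+j\delta\xi(1-\xi)-j\kappa(1-\xi)^2-\mu(j\xi-1)\\&=D_0(1-\xi)^2-D_1\xi(1-\xi)+D_2\xi^2,\end{aligned}\tag{7}$$

where

$$D_0=\mu-j\kappa,\qquad D_1=1-j\delta+(j-2)\mu,\qquad D_2=\varphi_j-1-(j-1)\mu.$$

For $j\leqslant5$ these three numbers are positive and obey the following bounds.

| $j$ | $\varphi_j$ | $D_0\geqslant$ | $D_1\leqslant$ | $D_2\geqslant$ | $D_1^2\leqslant$ | $4D_0D_2\geqslant$ |
|---|---|---|---|---|---|---|
| 2 | 1.364 | 0.0696 | 0.2720 | 0.2730 | 0.0740 | 0.0760 |
| 3 | 1.603 | 0.0771 | 0.3656 | 0.4378 | 0.1337 | 0.1350 |
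| 4 | 1.790 | 0.0781 | 0.4103 | 0.5526 | 0.1684 | 0.1726 |
| 5 | 1.948 | 0.0772 | 0.4416 | 0.6392 | 0.1951 | 0.1973 |

In each row $D_1^2<4D_0D_2$, so the right side of (7) is non-negative. For $j\geqslant5$ we have $\delta=\beta$, $\kappa=0$ and $\mu=0.0772$. Passing from $j$ to $j+1$ then adds $(\beta-\mu)\xi\geqslant0$ to the right side of (7). □

*Proof of Theorem 3.1.* Consider one iteration, with vertex $x$ and with $\mathcal K$ reduced to the support of $x$. For a step $(T,i)$, let $\Delta(T,i)$ be the right side of (3) minus $|T_i|$. Omitting the argument $T$, this is

$$\Delta(T,i)=x_T\Gamma-c_0+\sum_{l=1}^i(u_l-c_l-x_T\gamma_l).$$

We show that a weighted average of these numbers is non-negative.

For a star we have $0<q_0\leqslant q_1\leqslant\dots\leqslant q_j$. Give the step $(T,i)$ the weight $w(T,i):=1/q_i-1/q_{i+1}\geqslant0$, where $1/q_{j+1}:=0$. Then $\sum_{i\geqslant l}w(T,i)=1/q_l$. Using $c_l=q_l-\gamma_l$, we get

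$$\sum_iw(T,i)\,\Delta(T,i)=\sum_{l=1}^{j}\Big(\frac{u_l}{q_l}-1\Big)+\Psi(T),\tag{8}$$

where $\Psi(T)$ is the quantity of Lemma 3.5 with $\xi=x_T$.

For a short component put $w(T,1):=1/q_1$. Then (8) holds with $\Psi(T):=0$. The conclusion of Lemma 3.5 holds as well, because $x_T\leqslant1$.

Multiply (8) by $x_T$ and sum over $T$. By (2), Lemma 3.5, the equation in (1), and Lemma 3.2,

$$\sum_{(T,i)}x_T\,w(T,i)\,\Delta(T,i)\;\geqslant\;\frac1{15}\sum_{T\in\mathcal K}\big(j(T)x_T-1\big)\;=\;\frac{\#R-1-\#\mathcal K}{15}\;\geqslant\;0 .$$

The weights are not all zero, so some step has $\Delta(T,i)\geqslant0$. By (3), the step selected by the algorithm satisfies

$$|T_i|+\Phi^*(\mathcal K_{T,i})\leqslant\Phi(x)=\Phi^*(\mathcal K).\tag{9}$$

In particular, the next polytope is non-empty.

A step with $i\geqslant1$ reduces $\#R$. A step with $i=0$ removes a star from the list and creates none, so by Lemma 3.2 at most $\#R-1$ such steps occur in a row. This gives the bound on the number of steps. Summing (9) over all iterations bounds the length of the output by the initial value of $\Phi^*$. By (P1), that value is at most $1.158\cdot LP(\mathcal K)$. □

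## 4 A Larger Gap in General Graphs

**Theorem 4.1**
*For every $m\geqslant1$ there is a unit-length instance $G_m$ with $6m+2$ terminals whose gap is at least*

$$\frac{36m+4}{31m+4}.$$

*Its non-terminals have degree $5$ and induce disjoint paths with at most three vertices. Hence the integrality gap of the hypergraphic relaxation is at least $36/31$.*

*Proof.* Let $A$ be the set of the seven non-zero vectors of $\mathbb F_2^3$, written as bit strings. The graph $G_m$ consists of blocks $1,\dots,m$. Block $i$ has a non-terminal $v_{i,a}$ for every $a\in A$, and a terminal $r_i$ adjacent to all seven of them. For $p\in A$ let

$$Y_{i,p}:=\{v_{i,a}\mid a\cdot p=1\}.$$

This set has four elements. For each of the five vectors $p\notin\{100,010\}$, block $i$ has a terminal whose neighbourhood is $Y_{i,p}$. In addition, block $1$ has a terminal with neighbourhood $Y_{1,100}$, and block $m$ has one with neighbourhood $Y_{m,010}$.

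For $i<m$ we join $Y_{i,010}$ to $Y_{i+1,100}$ by the perfect matching with edges

$$v_{i,01z}\,v_{i+1,11z}\quad\text{and}\quad v_{i,11z}\,v_{i+1,10z}\qquad(z\in\{0,1\}).$$

Figure 2 shows an inner block. The graph $G_1$ is Skutella's graph.

| $a$ | to block $i-1$ | to block $i+1$ | 001 | 011 | 101 | 110 | 111 | $r_i$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 001 | | | • | • | • | | • | • |
| 010 | | • | | • | | • | • | • |
| 011 | | • | • | | • | • | | • |
| 100 | • | | | | • | • | • | • |
| 101 | • | | • | • | | • | | • |
| 110 | • | • | | • | • | | | • |
| 111 | • | • | • | | | | • | • |

Figure 2: The edges at the non-terminals $v_{i,a}$ for $1<i<m$. The last six columns are the terminals of the block.

There are $6m+2$ terminals. Each of the $7m$ non-terminals has degree $5$, and $4(m-1)$ edges join two non-terminals. So $G_m$ has $31m+4$ edges. The non-terminals induce the isolated vertices $v_{i,001}$ and the paths

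$$v_{i-1,01z},\ v_{i,11z},\ v_{i+1,10z},$$

truncated at the two ends of the chain.

*Every Steiner tree has at least $9m+1$ edges.* A Steiner tree meets every set $Y_{i,p}$. This is clear when $Y_{i,p}$ is the neighbourhood of a terminal. Otherwise $Y_{i,p}$ is one side of a matching that separates $r_1$ from $r_m$, and the tree must use an edge of that matching.

Consequently, the vectors $a$ for which the tree contains $v_{i,a}$ are not all orthogonal to any one non-zero vector. They therefore span $\mathbb F_2^3$, and there are at least three of them. The tree thus has at least $(6m+2)+3m$ vertices.

*We have $LP(G_m)\leqslant(31m+4)/4$.* Take a connected component of the graph induced by the non-terminals, and add all edges from it to terminals. It has at most one non-terminal in each block, and each terminal has neighbours in one block only. So the result is a full component. These full components partition the edges of $G_m$. Give each of them the value $x_T:=1/4$. The cost is $(31m+4)/4$, and it remains to verify (1).

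Let $W$ be the auxiliary tree on $R$ in which $r_i$ is joined to the other terminals of block $i$ and, for $i<m$, to $r_{i+1}$. For each of our components $T$, the set $R(T)$ induces a subtree of $W$. Every edge of $W$ lies in exactly four of these subtrees. For an edge from $r_i$ to another terminal of block $i$, they correspond to the four neighbours of that terminal. For the edge $r_ir_{i+1}$, they correspond to the four matching edges.

Let $\emptyset\neq S\subseteq R$, and root $W$ at some $s\in S$. Let $\operatorname{top}(T)$ be the terminal of $T$ that is closest to $s$ in $W$. The root $s$ lies in none of the sets $R(T)\setminus\{\operatorname{top}(T)\}$. Any other terminal lies in such a set exactly when the subtree of $T$ contains the edge from that terminal to its parent, and this happens for four components. Therefore

$$\sum_Tx_T\big(\#(R(T)\cap S)-1\big)^+\;\leqslant\;\frac14\sum_T\#\big((R(T)\cap S)\setminus\{\operatorname{top}(T)\}\big)\;=\;\#S-1,$$

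with equality for $S=R$. So $x$ is feasible, and the gap is at least $4(9m+1)/(31m+4)$. □

**Corollary 4.2**
*The integrality gap of the hypergraphic relaxation is strictly larger in general graphs than in quasi-bipartite graphs.*

*Proof.* The instance $G_7$ has 44 terminals and gap at least $256/221>1.1583$. By Theorem 3.1, no quasi-bipartite instance has gap above $1.158$. □

Passing to the metric closure of $G_m$ leaves the length of a shortest Steiner tree unchanged and cannot increase the value of the relaxation. So the lower bound also holds under that convention.

## 5 Running Time

The list of all full components may have exponential size. We obtain a polynomial algorithm by limiting the number of legs.

**Theorem 5.1**
*For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that, given a quasi-bipartite instance $G$ with rational lengths, finds a Steiner tree of length at most $(1.158+\varepsilon)\,LP(G)$.*

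*Proof.* Let $k:=\lceil2/\varepsilon\rceil$, and let $\mathcal K$ be the list of all full components with at most $k$ legs. This list has polynomial size.

A star $T$ with $j>k$ legs can be split into $\lceil j/k\rceil$ components with at most $k$ legs, each using the edge to the base. The total length grows by at most $jc_0/k\leqslant|T|/k$. Hence $LP(\mathcal K)\leqslant(1+1/k)LP(G)$. By Theorem 3.1, running `Round-Stars` on $\mathcal K$ gives the required bound on the length.

The algorithm makes at most $(\#R)^2$ iterations and never creates a component with more than $k$ legs. By Lemma 3.2, each iteration compares at most $(k+1)\#R$ steps, and each list $\mathcal K_{T,i}$ has at most $2^k\#R+k$ members. Each potential is a combination of at most $k+1$ input lengths with fixed rational coefficients.

The slack in (1) is submodular on the sets that contain a given terminal. So (1) can be separated by $\#R$ submodular function minimizations. The ellipsoid method [10] then finds an optimal vertex of each polytope, or detects that the polytope is empty, in polynomial time. The multiset in the proof of Lemma 3.4 is used only in the analysis. □

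## 6 Concluding Remarks

Corollary 4.2 separates the two classes with respect to the relaxation. It does not show that their thresholds for polynomial time approximation differ. In that direction, Theorem 5.1 only says that reductions to quasi-bipartite instances cannot prove hardness beyond $1.158$, unless P = NP.

No non-terminal of $G_m$ has three non-terminal neighbours. For such graphs the bidirected cut and hypergraphic relaxations have the same value [5]. Both relaxations therefore have a strictly larger integrality gap on this class than on quasi-bipartite graphs.

Neither integrality gap is determined exactly. The quasi-bipartite one now lies between $8/7>1.142$ and $1.158$, and Skutella's graph may still be extremal within that class. For general graphs, it would be interesting to know whether the gap can exceed $36/31$.
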